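\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indic}[1]{\mathbf{1}_{#1}}

\title{A Short Proof of the Optimal Bounds for\\
Testing Closeness of Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chan, Diakonikolas, Valiant and Valiant~\cite{CDVV14} proved that
$\Theta(\max\{n^{2/3}/\eps^{4/3},\,n^{1/2}/\eps^2\})$ samples are necessary and
sufficient to decide whether two unknown distributions on $n$ points are equal
or at $\ell_1$ distance at least $\eps$, and that linear time suffices.

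We give a short, self-contained proof of both halves of this theorem. The upper
bound writes the mean of a known statistic as a sum of squares and applies
Cauchy--Schwarz. The lower bound gets both terms from one hard instance, by
Bayes' rule and Parseval's identity. Neither half uses Poissonization or treats
the two regimes separately.
\end{abstract}

\section{Introduction}

Suppose that we can sample from two unknown distributions $p$ and $q$ on a set
of $n$ elements. An \emph{$\eps$-closeness tester} must answer EQUAL if $p=q$
and DIFFERENT if $\|p-q\|_1\ge\eps$, in each case with probability at least
$2/3$. How many samples does it need?

Chan, Diakonikolas, Valiant and Valiant~\cite{CDVV14} answered this question up
to a constant factor for all $0<\eps<1$. Their answer is the larger of two
terms, and which term is larger depends on whether the sample is smaller or
larger than the domain. Their proof follows this division, and its lower bound
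rests on two earlier theorems, one for each term.

\smallskip
\emph{This paper proves the whole theorem from first principles, with one
argument for the upper bound and one for the lower bound.} The only tools are
the inequalities of Markov, Chebyshev and Cauchy--Schwarz, and orthogonality.

\medskip
\noindent{\bf Related Work.}
Batu et al.~\cite{BFRSW13} introduced the problem and gave the first sublinear
tester. We know of three approaches to the optimal upper bound.
The original one~\cite{CDVV14} analyzes a chi-squared type statistic of Poisson
counts. The variance calculation needs fourth moments of binomials, and the
resulting bound must be compared with the mean case by case.
Diakonikolas and Kane~\cite{DK16} use a preliminary sample to split heavy
elements. Their reduction is short, but it calls an optimal $\ell_2$ tester and
an $\ell_2$ norm estimator, each with its own analysis.

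The third approach, due to Diakonikolas, Gouleakis, Kane, Peebles and
Price~\cite{DGKPP21}, is the closest to ours, and we use their statistic. Its
concentration is immediate, so the difficulty lies in its mean. They bound the
mean by passing to Poisson counts, decomposing these, and distinguishing cases.
Canonne and Sun~\cite{CS22} simplified this step using Zolotarev's formula for
$\E|X|$ in terms of the characteristic function. They estimate the resulting
integral in three regimes, and then split the domain into three corresponding
parts. (Their binomial estimate assumes $p_i,q_i\le1/4$.
Kim~\cite[Appendix~A.4]{Kim26} removes this assumption; we have not examined
that proof.)

For the lower bound, \cite{CDVV14} combines Valiant's moment-matching
theorem~\cite{Val11} with Paninski's bound for uniformity
testing~\cite{Pan08}. The more direct method of~\cite{DK16}, also used
in~\cite{DGKPP21}, takes a Poisson sample from a random unnormalized measure,
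estimates a mutual information or a divergence between Poisson mixtures, and
transfers the conclusion back to probability distributions.

\medskip
\noindent{\bf Notation.}
Let $[n]=\{1,\dots,n\}$. The mass of $i$ under $p$ is $p_i$, the mass of a set
$A$ is $p(A)$, and $\|p-q\|_1=\sum_i|p_i-q_i|$. Total variation distance is half
the $\ell_1$ distance. The indicator of an event $E$ is $\indic{E}$.

\medskip
\noindent{\bf Our Results.}
We reprove the main theorem of~\cite{CDVV14}, with explicit constants that we
have not optimized.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $0<\eps\le1$, and put
$N=\max\{n^{2/3}/\eps^{4/3},\,n^{1/2}/\eps^2\}$. There is an $\eps$-closeness
tester for distributions on $[n]$ that takes $2\lceil500N\rceil$ samples from
each distribution and runs in time $O(N)$. No $\eps$-closeness tester takes
fewer than $N/500$ samples from each.
\end{theorem}

\noindent{\bf The approach and its sources.}
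For the upper bound, we write the mean of the statistic of~\cite{DGKPP21} as a
sum of squared differences of binomial tail probabilities. This is the integer
case of the classical identity between the energy distance and the Cram\'er
distance (see~\cite{SR13}). A standard hybrid argument shows that most of the
$\ell_1$ mass of these differences lies on few terms, and Cauchy--Schwarz
finishes the proof. Our contribution is this route to the mean
(Lemma~\ref{lem:mean}), which replaces the case analyses
of~\cite{DGKPP21,CS22}. Concentration comes from bounded differences, as in
those papers.

The hard instance is assembled from known parts: heavy elements that mask light
ones~\cite{BFRSW13,Val11,CDVV14}, chosen independently at random~\cite{DK16},
and pairs perturbed by random signs~\cite{Pan08}. A similar combination is used
for a related problem in~\cite{KPS26}. The second moment method is
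classical~\cite{IS03}, and its Fourier form, with evenly covered sets of
samples, appears for uniformity testing in~\cite{MMO19}. Our contribution is to
condition on which pairs were sampled, and to measure the masking by one use of
Bayes' rule (Lemma~\ref{lem:mask}). This step needs no independence between
counts, so it applies directly to normalized distributions and a fixed sample
size.

\medskip
\noindent{\bf Structure of the paper.}
Section~\ref{sec:ub} describes and analyzes the tester. Section~\ref{sec:lb}
shows that it is optimal.

\medskip
\noindent{\bf Remark.}
All sample sizes below are fixed. Running time counts operations on machine
words that can hold a sample or a count. The proof of Theorem~\ref{thm:main}
does not rely on any cited result.

\section{Testing closeness in $\ell_1$ norm}\label{sec:ub}

Two batches of samples with counts $X_i$ and $Y_i$ have \emph{overlap}
$\sum_i\min(X_i,Y_i)$. The tester asks whether batches from the same
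distribution overlap more than batches from different distributions.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
Input: Four independent batches of $m$ samples each, two from $p$ and two from
$q$. Element $i$ occurs $X_i$ and $X_i'$ times in the batches from $p$, and
$Y_i$ and $Y_i'$ times in the batches from $q$.
\begin{enumerate}
\item Compute
\[
Z=\sum_i\big(\min(X_i,X_i')+\min(Y_i,Y_i')-\min(X_i,Y_i')-\min(Y_i,X_i')\big).
\]
\item Answer DIFFERENT if $Z\ge4\sqrt m$, and EQUAL otherwise.
\end{enumerate}}}
\medskip

Since $2\min(a,b)=a+b-|a-b|$, this $Z$ is half the statistic
of~\cite{DGKPP21}, up to the names of the batches. The next proposition gives
the first half of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:ub}
If $m\ge500N$, the algorithm above is an $\eps$-closeness tester, and it can be
implemented in time $O(m)$.
\end{proposition}

We bound the mean of $Z$ first, and then its variance.

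\begin{lemma}\label{lem:mean}
If $p=q$ then $\E[Z]=0$. In general, with $d=\|p-q\|_1$,
\[
\E[Z]\ \ge\ \frac{m^2d^2}{2\,(n+md+6\sqrt{mn})}.
\]
\end{lemma}

\begin{proof}
For integers $a,b\ge0$ we have
$\min(a,b)=\sum_{j\ge0}\indic{a>j}\indic{b>j}$. Hence
\[
Z=\sum_i\sum_{j\ge0}
\big(\indic{X_i>j}-\indic{Y_i>j}\big)\big(\indic{X_i'>j}-\indic{Y_i'>j}\big).
\]
The two factors are independent and identically distributed, so
\[
\E[Z]=\sum_i\sum_{j\ge0}D_{ij}^2,
\qquad\text{where } D_{ij}=\Pr[X_i>j]-\Pr[Y_i>j].
\]
This vanishes when $p=q$.

Fix $i$, and suppose by symmetry that $p_i\ge q_i$. The count $Y_i$ is a sum of
$m$ independent Bernoulli variables of mean $q_i$. Raise their means to $p_i$
one at a time, and let $R_t$ be the sum of the $m-1$ variables left unchanged
at step $t$. That step increases the probability that the total exceeds $j$ by
exactly $(p_i-q_i)\Pr[R_t=j]$. Therefore
\[
D_{ij}=(p_i-q_i)\sum_{t=1}^m\Pr[R_t=j].
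\]
Each $R_t$ has variance at most $mp_i$ and mean in $[(m-1)q_i,(m-1)p_i]$. Let
$J_i$ be the set of nonnegative integers within distance $2\sqrt{mp_i}$ of this
interval. Chebyshev's inequality gives $\Pr[R_t\in J_i]\ge3/4$. Thus
\[
\sum_{j\in J_i}|D_{ij}|\ge\tfrac34\,m|p_i-q_i|,
\qquad\text{while}\qquad
|J_i|\le1+m|p_i-q_i|+4\sqrt{m(p_i+q_i)}.
\]
Finally, by Cauchy--Schwarz and $\sum_i\sqrt{p_i+q_i}\le\sqrt{2n}$,
\[
\E[Z]\ \ge\ \frac{\big(\sum_i\sum_{j\in J_i}|D_{ij}|\big)^2}{\sum_i|J_i|}
\ \ge\ \frac{\frac9{16}\,m^2d^2}{n+md+4\sqrt{2mn}}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:var}
For all $p$ and $q$, $\Var[Z]\le4m$.
\end{lemma}

\begin{proof}
Replacing one sample affects two of the four overlaps, each by at most $1$, so
it changes $Z$ by at most $2$. Reveal the $4m$ independent samples one at a
time. Then $Z-\E[Z]$ is the sum of the $4m$ increments of the conditional
expectation of $Z$. Given the earlier samples, each increment has mean zero and
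lies in an interval of length $2$. So the increments are uncorrelated, and each
has variance at most $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ub}]
By Lemma~\ref{lem:var} and Chebyshev's inequality, $|Z-\E[Z]|<4\sqrt m$ with
probability at least $3/4$. This settles the case $p=q$. If $\|p-q\|_1\ge\eps$,
it suffices to show that $\E[Z]\ge8\sqrt m$, and indeed Lemma~\ref{lem:mean}
gives
\[
\frac{\sqrt m}{\E[Z]}
\le2\left(\frac{n}{m^{3/2}\eps^2}+\frac1{m^{1/2}\eps}
+\frac{6\sqrt n}{m\eps^2}\right)
\le2\left(\frac1{500^{3/2}}+\frac1{500^{1/2}}+\frac6{500}\right)<\frac18 .
\]
For the running time, note that $m^2>n$, so each sample has at most two digits
in base $m$. Radix sort orders the $4m$ samples in time $O(m)$, and one more
pass computes $Z$.
\end{proof}

The same calculation handles any error probability $\delta\le1/3$.
McDiarmid's inequality~\cite{McD89} says that if a function of $r$ independent
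inputs changes by at most $c$ when one input changes, then it deviates from its
mean by $u$ or more in a given direction with probability at most
$e^{-2u^2/(rc^2)}$. Put $L=\ln(1/\delta)$, take the threshold $4\sqrt{mL}$, and
use this inequality in place of Lemma~\ref{lem:var}. The error probability is
then at most $\delta$ once
\[
m\ge500\max\{n^{2/3}L^{1/3}/\eps^{4/3},\ (nL)^{1/2}/\eps^2,\ L/\eps^2\},
\]
which is the upper bound of~\cite{DGKPP21}.

\section{Lower bound}\label{sec:lb}

Fix an integer $m\ge1$, the number of samples allowed from each distribution,
and set
\[
k=\lfloor n/2\rfloor,\qquad M=2m,\qquad w=1+\frac kM,\qquad
\gamma=\frac1{8w}.
\]
We use $2k$ elements of the domain, arranged in $k$ pairs and labeled by
$[k]\times\{\pm1\}$.

\begin{definition}\label{def:hard}
Form a set $H\subseteq[k]$ of \emph{heavy} pairs by including each pair
independently with probability $\gamma$. Give heavy pairs weight $w$ and the
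remaining \emph{light} pairs weight $1$, for a total weight of
$W_H=k(1+|H|/M)$. Let $\mu_i$ be the weight of pair $i$ divided by $W_H$, and
note that $\mu_i\le w/k$. Independently of $H$, draw $z\in\{\pm1\}^k$ uniformly.
Define
\[
p_{(i,\sigma)}=\mu_i\,\frac{1+\sigma\beta_i}2,\qquad
q_{(i,\sigma)}=\mu_i\,\frac{1-\sigma\beta_i}2,
\]
where $\beta_i=0$ in the \emph{equal case} and
$\beta_i=\eps z_i\indic{i\notin H}$ in the \emph{far case}.
\end{definition}

Flipping the sign of a sample from $p$ produces a sample from $q$. We may
therefore assume that the tester receives $M$ samples
$(x_1,s_1),\dots,(x_M,s_M)$ from $p$ alone. All probabilities below include the
choice of $H$ and $z$.

Given $H$ and $z$, the pairs $x_t$ are independent draws from $\mu$, which
depends only on $H$. So $x=(x_1,\dots,x_M)$ has the same law in both cases, and
$z$ is independent of $(H,x)$. Given $H$, $z$ and $x$, the signs $s_t$ are
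independent with means $\beta_{x_t}$. In the equal case, then,
$s=(s_1,\dots,s_M)$ is uniform given $x$. We will show that it is nearly uniform
in the far case.

Fix $x\in[k]^M$. Call $T\subseteq[M]$ \emph{even} if every $i\in[k]$ occurs an
even number of times in $(x_t)_{t\in T}$. A \emph{collision} is an even set of
size two, and $K(x)$ denotes the number of collisions. Heavy pairs are about
$w$ times rarer than light pairs, but about $w^2$ times likelier to produce a
given collision. The first lemma turns this into a bound on the chance that
repeated pairs are light.

\begin{lemma}\label{lem:mask}
If $T$ is even, then
$\Pr[\,x_t\notin H\text{ for all }t\in T\mid x\,]\le(22/w)^{|T|/2}$.
\end{lemma}

\begin{proof}
Let $S=\{x_t:t\in T\}$, so that $|S|\le|T|/2$. For every $A\subseteq[k]$,
\[
\Pr[H=A,\ x]=\gamma^{|A|}(1-\gamma)^{k-|A|}\cdot
w^{|\{t\,:\,x_t\in A\}|}\cdot W_A^{-M}.
\]
If $A$ is disjoint from $S$, replacing $A$ by $A\cup S$ multiplies these three
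factors by at least $\gamma^{|S|}$, $w^{|T|}$ and
$(1+|S|/M)^{-M}\ge e^{-|S|}$, respectively. Since $\gamma/e<1$ and $8e<22$, it
multiplies their product by at least
\[
(\gamma/e)^{|S|}w^{|T|}\ \ge\ (\gamma w^2/e)^{|T|/2}\ \ge\ (w/22)^{|T|/2}.
\]
Distinct sets $A$ disjoint from $S$ give distinct sets $A\cup S$. Summing over
them yields $\Pr[x]\ge(w/22)^{|T|/2}\Pr[H\cap S=\emptyset,\ x]$.
\end{proof}

Let $\Delta(x)$ be the total variation distance between the uniform
distribution on $\{\pm1\}^M$ and the law of $s$ given $x$ in the far case.

\begin{lemma}\label{lem:tv}
For every $x$ we have $\Delta(x)^2\le aK(x)$, where $a=(22\eps^2/w)^2$.
\end{lemma}

\begin{proof}
In the far case, the density of $s$ given $x$, with respect to the uniform
distribution, has Fourier coefficients
\[
c_T=\E\Big[\prod_{t\in T}s_t\ \Big|\ x\Big]
=\eps^{|T|}\cdot\E_z\Big[\prod_{t\in T}z_{x_t}\Big]\cdot
\Pr[\,x_t\notin H\text{ for all }t\in T\mid x\,].
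\]
The middle factor is $1$ if $T$ is even and $0$ otherwise. If $T$ is even and
$|T|=2j$, then $c_T^2\le a^j$ by Lemma~\ref{lem:mask}. Such a set is a union of
$j$ disjoint collisions, so there are at most $\binom{K(x)}j$ of them. By
Cauchy--Schwarz and Parseval's identity,
\[
4\Delta(x)^2\ \le\ \sum_{T\ne\emptyset}c_T^2
\ \le\ \sum_{j\ge1}\binom{K(x)}ja^j\ \le\ e^{aK(x)}-1.
\]
If $aK(x)\le1$, the right side is at most $2aK(x)$. Otherwise the lemma holds
because $\Delta(x)\le1$.
\end{proof}

The next proposition completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:lb}
If an $\eps$-closeness tester takes at most $m$ samples from each distribution,
then $m\ge N/500$.
\end{proposition}

\begin{proof}
Clearly $m\ge1$. Run the tester on the instance of Definition~\ref{def:hard}.
In the far case $\|p-q\|_1=2\eps(1-\mu(H))$. Since
$\E[\mu(H)]\le\gamma k\cdot w/k=1/8$, Markov's inequality shows that
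$\|p-q\|_1\ge\eps$ with probability at least $3/4$. The tester therefore answers
DIFFERENT with probability at least $\frac34\cdot\frac23=\frac12$ in the far
case, and at most $\frac13$ in the equal case. As $x$ has the same law in both
cases, $\E[\Delta(x)]\ge1/6$.

On the other hand, two given samples collide with probability at most $w/k$, so
by Lemma~\ref{lem:tv},
\[
\frac1{36}\ \le\ \E[\Delta(x)^2]\ \le\
\Big(\frac{22\eps^2}w\Big)^2\cdot\frac{M^2}2\cdot\frac wk
\ =\ \frac{242\,\eps^4M^2}{k+k^2/M}.
\]
The two terms of the last denominator give the two bounds
\[
M\ge\frac{k^{1/2}}{94\,\eps^2}
\qquad\text{and}\qquad
M\ge\frac{k^{2/3}}{21\,\eps^{4/3}}.
\]
Since $M=2m$ and $k\ge n/3$, it follows that $m\ge N/500$.
\end{proof}

\end{document}
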